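\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\QAP}{\mathrm{QAP}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\rkp}{\operatorname{rk}_{\mathrm{psd}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Semidefinite Complexity of the Box Inequalities of the QAP-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The QAP-polytope $\QAP_n$ is the convex hull of the matrices $yy^T$, where $y$ ranges over the vectorized $n\times n$ permutation matrices. Aurora and Tiwary showed that a linear relaxation of $\QAP_n$ satisfying any one of four exponential families of facets has extension complexity $2^{\Omega(n)}$.

We determine how much of this survives for semidefinite relaxations. Our main result concerns the box inequalities of J\"unger and Kaibel with parameter $\beta$. For $2\leqslant\beta\leqslant n/2$, the smallest semidefinite relaxation satisfying them has size $(n/\beta)^{\Theta(\sqrt{\beta n})}$. For constant $\beta$ this is $n^{\Theta(\sqrt n)}$. In contrast, the two families indexed by partial matchings have far more members, but their optimal size is only $2^{\Theta(\sqrt n)}$. The exponential bound persists for boxes with unrestricted $\beta$ and for the family with two boxes.
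\end{abstract}

\section{Introduction}
In the Quadratic Assignment Problem (QAP) one places $n$ facilities at $n$ locations and pays a cost for each pair of placements. This amounts to linear optimization over the polytope $\QAP_n$. Its vertices correspond to the permutations $\sigma\in S_n$, with $Y_{ij,kl}=1$ if $\sigma(i)=j$ and $\sigma(k)=l$, and $Y_{ij,kl}=0$ otherwise.

Aurora and Tiwary \cite{AT} study four exponential families of facets of this polytope. In their numbering, QAP3 and QAP4 are the box inequalities of J\"unger and Kaibel \cite{JK,Kaibel}, which are indexed by sets of facilities and locations and by an integer $\beta$. The families QAP2 \cite{AM} and QAP5 \cite{AT} are indexed by partial matchings. They prove that a linear relaxation satisfying any one family needs size $2^{\Omega(n)}$, even with auxiliary variables. For boxes, the inequalities with $\beta=2$ already force this. All four proofs reduce to the matrix
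\[N^1_n(a,b)=(a^Tb-1)(a^Tb-2),\qquad a,b\in\{0,1\}^n.\]

Many strong bounds for the QAP come from semidefinite programs, so it is natural to ask how far these lower bounds extend to semidefinite relaxations. We answer this up to constant factors in the exponent. The families turn out to behave differently, and the box inequalities contain a source of hardness that $N^1_n$ does not capture.

\medskip
We prove the following about the least size of a semidefinite relaxation of $\QAP_n$ that satisfies a given family.
\begin{itemize}
\item For QAP3 with a single parameter $2\leqslant\beta\leqslant n/2$, it is $(n/\beta)^{\Theta(\sqrt{\beta n})}$ (Theorem \ref{thm:box}). This is our main result.
\item For all of QAP3, and for QAP4, it is $2^{\Theta(n)}$ (Theorem \ref{thm:twobox}).
\item For QAP2 and for QAP5, it is $2^{\Theta(\sqrt n)}$ (Theorem \ref{thm:matching}). The upper bound covers $N^1_n$ as well. So the bound $n^{\Omega(\sqrt n)}$ for boxes with $\beta=2$ cannot be obtained from the reduction in \cite{AT}.
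\end{itemize}
All asymptotic statements are for large $n$, with absolute implied constants.

\subsection{Semidefinite Extension Complexity}
A \emph{semidefinite relaxation of size $r$} is a set that contains $\QAP_n$ and is an affine image of an affine section of the cone of real $r\times r$ positive semidefinite (psd) matrices. For a family $\mathcal H$ of valid inequalities, $\sxc(\mathcal H)$ denotes the least size of a semidefinite relaxation on which all of $\mathcal H$ is valid. No symmetry is assumed.

The \emph{psd rank} $\rkp(S)$ of a nonnegative matrix $S$ is the least $r$ such that $S(x,y)=\tr(A_xB_y)$ for some $r\times r$ psd matrices $A_x,B_y$. We use the following standard facts as a black box.

\begin{theorem}[\cite{GPT,BDP,FGPRT}]\label{thm:fact}
(a) Let $S$ be the matrix of slacks of a finite family $\mathcal H$ at the vertices of $\QAP_n$. Then $\rkp(S)-1\leqslant\sxc(\mathcal H)\leqslant\rkp(S)+2n^4$.

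(b) A matrix with entries in $[0,\Delta]$ and psd rank $r$ has a factorization of size $r$ with $A_x\preceq I$ and $B_y\preceq r\Delta I$ for all $x,y$.

(c) The psd rank is subadditive, and submultiplicative under entrywise products. It is at most the number of distinct rows, and at most the number of distinct columns. The entrywise square of a real matrix $X$ has psd rank at most $\rk X$.
\end{theorem}
The term $2n^4$ pays for the constraints $0\leqslant Y\leqslant1$, so the relaxations we construct are bounded.

\subsubsection{Earlier work.}
All our slack matrices are built from the polynomials
\[f_k(t)=(t-k)(t-k-1).\]
The sum-of-squares degree of $f_k(|z|)$ on $\{0,1\}^n$, where $|z|$ is the Hamming weight, is closely related to Grigoriev's knapsack bound \cite{Grig}. Kaniewski, Lee and de Wolf \cite{KLW} proved that it is $\Omega(\sqrt n)$ for $k=1$ and considered $N^1_n$ as a candidate for large psd rank. Lee, Prakash, de Wolf and Yuen \cite{LPWY} proved $\Omega(\sqrt{k(n-k)})$, with a matching upper bound for constant error. Kurpisz, Potechin and Wirth \cite{KPW} gave exact representations of degree $O(\sqrt{kn}\log n)$. Degree lower bounds alone do not restrict arbitrary semidefinite programs.

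Lee, Raghavendra and Steurer \cite{LRS} first turned such bounds into superpolynomial bounds on psd rank. Exponential bounds are now known for the matching polytope \cite{OAI}, see also \cite{BI}, and nearly exponential ones for constraint satisfaction \cite{KL}. We therefore do not regard the exponential growth in Theorem \ref{thm:twobox} as the new point. The new point is the exact order of the exponent for small $\beta$, including its logarithmic factor.

Like \cite{LRS,KL}, we start by replacing one psd factor with a square that has little weight in high degree. Kothari and Lin \cite{KL} achieve this by adding noise, which we cannot afford. If each of $m$ bits is flipped with probability $\eta$, where $m\eta(1-\eta)\geqslant1/4$, then $f_k(|z|)$ becomes a sum of squares of affine functions. Our noise-free substitute, Lemma \ref{lem:smooth}, only lowers the degree to a small constant fraction of $m$. The main step combines this weak bound with a Fourier estimate for random matchings, by an argument in the complex plane. The Fourier estimate is of the kind used for Boolean hidden matching \cite{GKKRW} and for pattern matrices \cite{Sherstov}.

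\section{Relaxations of $\QAP_n$}\label{sec:families}
We list the four families together with their slacks at the vertex $\sigma$, which are computed in \cite[Section 5.2]{AT}. We identify $\sigma$ with the set of pairs $(i,\sigma(i))$. The general family QAP1 of \cite{AT}, whose members need not be facets, is not treated here.

\medskip\noindent\textbf{QAP2:} For a partial matching $M\cup\{e\}\subseteq[n]^2$ with $e\notin M$ and $|M|\geqslant3$,
\[\sum_{a\in M}Y_{a,e}-Y_{e,e}-\sum_{\{a,a'\}\subseteq M}Y_{a,a'}\leqslant0.\]
The slack is $\frac12f_1(|M\cap\sigma|)$ if $e\in\sigma$, and $\frac12f_0(|M\cap\sigma|)$ otherwise.

\medskip\noindent\textbf{QAP3:} For $\beta\geqslant2$ and $P,Q\subseteq[n]$ with $\beta+1\leqslant|P|,|Q|\leqslant n-3$ and $|P|+|Q|\leqslant n-3+\beta$,
\[(\beta-1)\sum_{(ij)\in P\times Q}Y_{ij,ij}-\sum_{\substack{(ij),(kl)\in P\times Q\\ i<k}}Y_{ij,kl}\leqslant\binom\beta2.\]
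The slack is $\frac12f_{\beta-1}(|\sigma(P)\cap Q|)$. We write $\mathrm{QAP3}(\beta)$ for the subfamily with a given $\beta$.

\medskip\noindent\textbf{QAP4:} These inequalities are indexed by an integer $\beta$ and sets $P_1,P_2,Q\subseteq[n]$ with $P_1\cap P_2=\emptyset$. The slack is
\[\tfrac12f_{\beta-1}\bigl(|\sigma(P_1)\cap Q|-|\sigma(P_2)\cap Q|\bigr).\]
We need only two facts about the side conditions listed in \cite{AT}. They imply $|\beta|\leqslant2n$, and they hold whenever $\beta=2$ and $6\leqslant|P_1|,|P_2|,|Q|\leqslant n/4$.

\medskip\noindent\textbf{QAP5:} For a partial matching $M\subseteq[n]^2$ with $|M|\geqslant7$,
\[\sum_{a\in M}Y_{a,a}-\sum_{\{a,a'\}\subseteq M}Y_{a,a'}\leqslant1.\]
The slack is $\frac12f_1(|M\cap\sigma|)$.

\section{Hard matrices for semidefinite factorizations}\label{sec:hard}
Let $b\geqslant16$, $k\geqslant1$ and $m\geqslant4k$ be integers, and put
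\[\eps=1/b,\qquad d=\eps\sqrt{km},\qquad p_0=k/m.\]
Let $\Sigma$ be a nonempty set of injections $[m]\to[2m]$. We define a matrix $H^k_\Sigma$. A row is a pair $(u,x)$ with $u\in\{0,1\}^{2m}$ and $x\in\{0,1\}^{[m]\times[b]}$. A column is a triple $(\pi,i,w)\in\Sigma\times[b]^m\times\{0,1\}^m$. The entry is $f_k(t)$, where
\begin{equation}\label{eq:t}
t=\bigl|\{j\in[m]:x_{j,i_j}\oplus u_{\pi(j)}\oplus w_j=1\}\bigr|.
\end{equation}
Call $\Sigma$ \emph{$\Lambda$-spread} if a uniform $\pi\in\Sigma$ satisfies $\Pr[\pi(J)=J']\leqslant e^{-\Lambda}$ for all $J\subseteq[m]$ with $|J|>d$ and all $J'\subseteq[2m]$.

We will turn a factorization of $H^k_\Sigma$ into a vector-valued function $F$ with $\|F(z)\|^2=f_k(|z|)$. Every such function has noticeable weight above degree $k+1$ under the $p_0$-biased measure. We then show that a small factorization leaves too little weight there.

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\chi_J(v)=(-1)^{\sum_{j\in J}v_j}$. Expectations are uniform unless stated otherwise.

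\subsection{From a factorization to a function on the cube}
The first lemma keeps one bit from each block of $x$, averages over the others, and finds a square root with little weight in high degree.

\begin{lemma}\label{lem:smooth}
Let $A(u,x)$ be $r\times r$ matrices with $0\preceq A(u,x)\preceq I$. There are $i\in[b]^m$ and real matrices $V(u,v)=\sum_{J\subseteq[m]}\chi_J(v)V_J(u)$, $v\in\{0,1\}^m$, such that
\begin{align}
V(u,v)V(u,v)^T&=\E_x\bigl[A(u,x)\mid x_{j,i_j}=v_j\text{ for all }j\bigr],\label{eq:root}\\
\E_u\sum_Je^{y|J|}\|V_J(u)\|^2&\leqslant r\,e^{4\eps ym}\qquad\text{for }0\leqslant y\leqslant1.\label{eq:moment}
\end{align}
\end{lemma}
\begin{proof}
Put $\theta=b^{1/4}$ and write $x_j\in\{0,1\}^b$ for the $j$-th block of $x$. For $j=0,\dots,m$ we construct indices $i_1,\dots,i_j$ and psd matrices $\Gamma_j=\Gamma_j(u,x_{j+1},\dots,x_m)$. They consist of $r\times r$ blocks $\Gamma_j[J,J']$ for $J,J'\subseteq[j]$, and satisfy $\E\|\Gamma_j\|^2\leqslant r$ and
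\begin{multline}\label{eq:inv}
\sum_{J,J'\subseteq[j]}\theta^{-|J|-|J'|}\chi_J(v)\chi_{J'}(v)\,\Gamma_j[J,J']\\
=\E_{x_1,\dots,x_j}\bigl[A(u,x)\mid x_{l,i_l}=v_l\text{ for }l\leqslant j\bigr].
\end{multline}
Start with $\Gamma_0=A$. Given $\Gamma_{j-1}$, let $C=\E_{x_j}\Gamma_{j-1}$ and $D_l=\E_{x_j}[(-1)^{x_{j,l}}\Gamma_{j-1}]$ for $l\in[b]$. By Bessel's inequality, $\E\|C\|^2+\sum_l\E\|D_l\|^2\leqslant r$. So there is an index $i_j$ for which $D=D_{i_j}$ satisfies $\E\|C\|^2+b\,\E\|D\|^2\leqslant r$.

The matrices $C\pm D$ are the conditional expectations of $\Gamma_{j-1}$ given $x_{j,i_j}$, and hence are psd. Let $R_\pm$ be their psd square roots, and put
\[X=\frac{R_++R_-}2,\qquad Z=\frac{R_+-R_-}2,\qquad
\Gamma_j=\begin{pmatrix}X\\ \theta Z\end{pmatrix}\begin{pmatrix}X\\ \theta Z\end{pmatrix}^{T}.\]
The lower half is indexed by the sets that contain $j$. Since $(X\pm Z)^2=C\pm D$, identity \eqref{eq:inv} holds for $j$.

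To bound the norm, take orthonormal eigenbases $(g_s)$ of $R_+$ and $(g'_t)$ of $R_-$, with eigenvalues $\rho_s,\rho'_t\geqslant0$. Then
\begin{align*}
8\tr(CZ^2)&=\|R_+(R_+-R_-)\|^2+\|(R_+-R_-)R_-\|^2\\
&=\sum_{s,t}(\rho_s^2+\rho_t'^2)(\rho_s-\rho'_t)^2\langle g_s,g'_t\rangle^2
\leqslant\|R_+^2-R_-^2\|^2=4\|D\|^2.
\end{align*}
Also $X^2+Z^2=C$, so $Z^2\preceq C$ and $\|Z^2\|^2\leqslant\tr(CZ^2)$. Therefore
\[\|\Gamma_j\|^2=\|C+(\theta^2-1)Z^2\|^2\leqslant\|C\|^2+(\theta^4-1)\tr(CZ^2)\leqslant\|C\|^2+b\|D\|^2,\]
which completes the induction.

Let $V_J(u)$ be $\theta^{-|J|}$ times block row $J$ of $\Gamma_m(u)^{1/2}$. Then \eqref{eq:inv} gives \eqref{eq:root}. For $y=0$, the left side of \eqref{eq:moment} is $\E\tr A\leqslant r$. For $y=1$ it is $\E\tr(\Delta\Gamma_m)$, where $\Delta$ is block diagonal with blocks $(e/\theta^2)^{|J|}I$. Since $\|\Delta\|^2=r(1+e^2/b)^m$, Cauchy--Schwarz bounds this by $re^{4\eps m}$. H\"older's inequality gives the remaining values of $y$.
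\qed
\end{proof}

Now let $r=\rkp(H^k_\Sigma)$ and $L=r^2m^2$. By Theorem \ref{thm:fact}(b) there is a factorization with $A(u,x)\preceq I$ and $B(\pi,i,w)\preceq rm^2I$. Fix $i$ and $V$ as in Lemma \ref{lem:smooth}, write $B_{\pi,w}=B(\pi,i,w)$, and let $u_\pi=(u_{\pi(1)},\dots,u_{\pi(m)})$. For $z\in\{0,1\}^m$ define
\[F(z)=\Bigl(B_{\pi,w}^{1/2}\,V(u,\,u_\pi\oplus w\oplus z)\Bigr)_{\pi,u,w}.\]
The inner product of two such tuples is the average of their Frobenius inner products. By \eqref{eq:t} and \eqref{eq:root},
\begin{equation}\label{eq:F}
\|F(z)\|^2=f_k(|z|).
\end{equation}

Let $\E_p$ denote expectation when the bits of $z$ are independently $1$ with probability $p\in(0,1)$. Put $\phi(a)=(a-p)/\sqrt{p(1-p)}$ and expand $F$ in the orthonormal basis $\prod_{l\in J}\phi(z_l)$. Let $W_j(p)$ be the sum of the squared norms of the coefficients with $|J|=j$. As $f_k(t)\leqslant t(t-1)+2k^2$ for $t\geqslant0$, we have
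\begin{equation}\label{eq:total}
\sum_jW_j(p)=\E_pf_k(|z|)\leqslant3(mp)^2\qquad\text{for }p\geqslant p_0.
\end{equation}

The next lemma is a robust form of Grigoriev's bound \cite{Grig}. It uses only \eqref{eq:F}.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_1$ such that $\sum_{j\geqslant k+2}W_j(p_0)\geqslant C_1^{-k}$.
\end{lemma}
\begin{proof}
Let $F_0$ be the part of $F$ of degree at most $k+1$ in the $p_0$-biased expansion, and let $q(t)$ be the average of $\|F_0(z)\|^2$ over $|z|=t$. Since $k+1\leqslant m/2$, Blekherman's theorem \cite[Theorem 2.4]{LPWY} says that $q$ agrees with a polynomial of degree at most $\ell=2k+2$ of the form
\[q(t)=\sum_{j=0}^{k+1}s_j(t)\prod_{l=0}^{j-1}(t-l)(m-t-l),\]
where each $s_j$ is a sum of squares. So $q(k+\frac12)\geqslant0$, whereas $f_k(k+\frac12)=-\frac14$.

Interpolate $q-f_k$ at the nodes $0,\dots,\ell$. At $k+\frac12$, the Lagrange polynomial of node $t$ has absolute value at most $\binom\ell t$. Hence $|q(t)-f_k(t)|\geqslant2^{-\ell-2}$ at some node $t$. This weight has probability
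\[\binom mtp_0^t(1-p_0)^{m-t}\geqslant4^{-\ell}e^{-2k},\]
because $t\leqslant4k$ and $\binom mt\geqslant(m/t)^t$ for $t\geqslant1$. By Cauchy--Schwarz and \eqref{eq:total},
\[2^{-3\ell-2}e^{-2k}\leqslant\E_{p_0}\bigl|\|F\|^2-\|F_0\|^2\bigr|\leqslant2\sqrt3\,k\,\bigl(\E_{p_0}\|F-F_0\|^2\bigr)^{1/2}.\]
The last expectation is the sum in the statement.
\qed
\end{proof}

\subsection{The generating function of the weights}
We bound the same sum from above through the polynomial
\[G(s)=\sum_jW_j(p_0)s^j.\]
For $p\in[0,1]$ and $\gamma\in\mathbb C$ put
\[\mu=\begin{pmatrix}1-p-\gamma&\gamma\\ \gamma&p-\gamma\end{pmatrix},\qquad
K(p,\gamma)=\sum_{z,z'}\langle F(z),F(z')\rangle\prod_{j=1}^m\mu(z_j,z'_j),\]
where the rows and columns of $\mu$ are indexed by $0,1$. For $0<p<1$, let $s=1-\gamma/(p(1-p))$. Then $\mu(a,a')=\Pr_p[a]\Pr_p[a']\,(1+s\phi(a)\phi(a'))$, and so
\begin{equation}\label{eq:K}
K(p,\gamma)=\sum_jW_j(p)\Bigl(1-\frac{\gamma}{p(1-p)}\Bigr)^j.
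\end{equation}
In particular $G(1-\omega)=K(p_0,\,p_0(1-p_0)\omega)$.

Our first estimate holds in every direction but carries the large factor $L$.

\begin{lemma}\label{lem:growth}
If $\omega\in\mathbb C$ and $k|\omega|\leqslant m/4$, then $|G(1-\omega)|\leqslant Le^{16\eps k|\omega|}$.
\end{lemma}
\begin{proof}
The coefficients of $G$ are nonnegative, so $|G(1-\omega)|\leqslant G(1+|\omega|)=K(p_0,\gamma)$ with $\gamma=-p_0(1-p_0)|\omega|$. For these parameters $\mu$ is psd, and hence so is
\[T(u,v)=\sum_{z,z'}\Bigl(\prod_j\mu(z_j,z'_j)\Bigr)V(u,v\oplus z)V(u,v\oplus z')^T.\]
The pair $(u,u_\pi\oplus w)$ is uniformly distributed. Thus
\begin{align*}
K(p_0,\gamma)=\E\tr\bigl(B_{\pi,w}T(u,u_\pi\oplus w)\bigr)&\leqslant rm^2\,\E_{u,v}\tr T(u,v)\\
&=rm^2\,\E_u\sum_J(1-4\gamma)^{|J|}\|V_J(u)\|^2.
\end{align*}
The last step uses $\sum\mu(a,a')=1$ and $\sum(-1)^{a+a'}\mu(a,a')=1-4\gamma$. Now apply \eqref{eq:moment} with $y=4|\gamma|\leqslant4k|\omega|/m\leqslant1$.
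\qed
\end{proof}

Our second estimate has no factor $L$ but needs $\re\omega>0$. We keep $\gamma$ fixed and increase $p$ until the argument of the series \eqref{eq:K} enters the unit disc, where \eqref{eq:total} applies. We then return to $p_0$ with the following weighted form of Bernstein's growth inequality.

\begin{lemma}\label{lem:extra}
Let $0<p_1\leqslant1/8$. Let $q$ be a complex polynomial of degree at most $d$ with $|q(p)|\leqslant p^2$ on $[p_1,1/2]$. Then $|q(p)|\leqslant16p_1^2e^{4d\sqrt{p_1}}$ on $[0,p_1]$.
\end{lemma}
\begin{proof}
Put $a=(1-\sqrt{2p_1})/(1+\sqrt{2p_1})$, $c=1/(2(1+a)^2)$, and $p(\zeta)=c(1-a\zeta)(1-a/\zeta)$. On the unit circle, $p(\zeta)=c|1-a\zeta|^2\in[p_1,1/2]$. By the maximum principle, the function
\[\frac{\zeta^{\deg q}\,q(p(\zeta))}{c^2(1-a\zeta)^4}\]
has modulus at most $1$ on the unit disc. Every point of $[0,p_1]$ equals $p(\zeta)$ for some $\zeta\in[a,1]$. At such a point, $|q|\leqslant a^{-d}c^2(1-a^2)^4\leqslant16a^{-d}p_1^2$. Finally, $a^{-1}\leqslant e^{4\sqrt{p_1}}$.
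\qed
\end{proof}

\begin{lemma}\label{lem:half}
Let $\Sigma$ be $\Lambda$-spread. Suppose that $\re\omega>0$, that $Le^{4k|\omega|}\leqslant e^{\Lambda/2}$, and that $\max\{1,|\omega|^2/\re\omega\}\leqslant\nu\leqslant m/(8k)$. Then
\[|G(1-\omega)|\leqslant65\,(k\nu)^2e^{4\eps k\sqrt\nu}.\]
\end{lemma}
\begin{proof}
For $\delta\in\{0,1\}^m$ put $h_\delta(z)=\langle F(z),F(z\oplus\delta)\rangle$. We first show that $h_\delta$ is close to a polynomial of degree at most $d$. We have
\[h_\delta(z)=\E\tr\bigl(B_{\pi,w}\,M(u,u_\pi\oplus w\oplus z)\bigr),\qquad M(u,v)=V(u,v\oplus\delta)V(u,v)^T.\]
By \eqref{eq:root}, the $r\times r$ matrix $M(u,v)$ has operator norm at most $1$. Write
\[M(u,v)=\sum_{J',J}\widehat M(J',J)\chi_{J'}(u)\chi_J(v),\qquad B_{\pi,w}=\sum_J\widehat B_\pi(J)\chi_J(w).\]
Averaging over $u$ removes all terms except those with $J'=\pi(J)$. So the coefficient of $\chi_J(z)$ in $h_\delta$ is
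\[\widehat h_\delta(J)=\E_\pi\tr\bigl(\widehat B_\pi(J)\widehat M(\pi(J),J)\bigr).\]
Cauchy--Schwarz, spreadness and Parseval's identity give
\begin{equation}\label{eq:fourier}
\sum_{|J|>d}|\widehat h_\delta(J)|\leqslant\bigl(\E\|B_{\pi,w}\|^2\bigr)^{1/2}\bigl(e^{-\Lambda}\,\E\|M\|^2\bigr)^{1/2}\leqslant Le^{-\Lambda/2}.
\end{equation}

Fix $\gamma=p_0(1-p_0)\omega$ and identify $\delta$ with its support. Substituting $z'=z\oplus\delta$ in the definition of $K$ and summing over $z$ yields
\[K(p,\gamma)=\sum_\delta\ \sum_{J\cap\delta=\emptyset}\widehat h_\delta(J)\,(2\gamma)^{|\delta|}(1-2\gamma)^{m-|\delta|-|J|}(1-2p)^{|J|}.\]
Let $q(p)$ be the sum of the terms with $|J|\leqslant d$. It is a polynomial in $p$ of degree at most $d$. For $p\in[0,1]$, inequality \eqref{eq:fourier} gives
\[|K(p,\gamma)-q(p)|\leqslant Le^{-\Lambda/2}(1+4|\gamma|)^m\leqslant Le^{-\Lambda/2}e^{4k|\omega|}\leqslant1.\]

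Let $p_1=\nu p_0$, so that $p_0\leqslant p_1\leqslant1/8$. For $p\in[p_1,1/2]$ we have $|\gamma|^2/\re\gamma\leqslant p_1\leqslant2p(1-p)$, which means that $|1-\gamma/(p(1-p))|\leqslant1$. By \eqref{eq:K} and \eqref{eq:total}, $|q(p)|\leqslant3(mp)^2+1\leqslant4m^2p^2$ on this interval. Since $mp_1=k\nu$ and $d\sqrt{p_1}=\eps k\sqrt\nu$, Lemma \ref{lem:extra} gives $|q(p_0)|\leqslant64(k\nu)^2e^{4\eps k\sqrt\nu}$. The claim follows from $|G(1-\omega)-q(p_0)|\leqslant1$.
\qed
\end{proof}

We now combine the two estimates on a half-disc. The factor $L$ appears only on its arc, which has small harmonic measure.

\begin{theorem}\label{thm:hard}
There are absolute constants $b\geqslant16$ and $0<c\leqslant1/4$ with the following property. Suppose that $1\leqslant k\leqslant cm$ and that $\Sigma$ is $\Lambda$-spread, where $d/2\leqslant\Lambda\leqslant d\ln(2m/d)$. Then $\rkp(H^k_\Sigma)\geqslant e^{\eps\Lambda/2}/m$.
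\end{theorem}
\begin{proof}
We fix $b$ at the end of the proof, and $c$ depends only on $b$. Suppose that the bound fails, so that $L\leqslant e^{\eps\Lambda}$. Put $R=\Lambda/(64k)$. Then
\[\frac{\eps}{128}\sqrt{m/k}\leqslant R\leqslant\frac\eps{64}\sqrt{m/k}\,\ln\Bigl(\frac2\eps\sqrt{m/k}\Bigr).\]
So for $c$ small enough,
\begin{equation}\label{eq:R}
R\geqslant2/\eps\qquad\text{and}\qquad16(2R)^{5/4}\leqslant m/(8k).
\end{equation}
On the half-disc $\{\xi:\re\xi\geqslant0,\ |\xi|\leqslant R\}$ define the analytic functions
\[\omega(\xi)=(1+\xi)^{3/4}-\xi,\qquad
\Phi(\xi)=\frac{G(1-\omega(\xi))}{C_0k^2(1+\xi)^{5/2}\exp\bigl(32\eps k(1+\xi)^{5/8}\bigr)},\]
with principal powers and $C_0=65\cdot256$. Write $y=|1+\xi|$. Throughout the half-disc we have
\[1\leqslant y\leqslant2R,\qquad|\omega|\leqslant2y\leqslant4R,\qquad\re(1+\xi)^{5/8}\geqslant\tfrac12y^{5/8}.\]

On the diameter, $\re\omega\geqslant y^{3/4}\cos(3\pi/8)\geqslant y^{3/4}/3$. Hence $\nu=16y^{5/4}$ is at least $\max\{1,|\omega|^2/\re\omega\}$, and it is at most $m/(8k)$ by \eqref{eq:R}. Moreover $Le^{4k|\omega|}\leqslant e^{\eps\Lambda+\Lambda/4}\leqslant e^{\Lambda/2}$. So Lemma \ref{lem:half} applies and gives $|\Phi|\leqslant1$ on the diameter.

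On the arc, $k|\omega|\leqslant4kR\leqslant m/4$, and the denominator of $\Phi$ has modulus at least $1$. Lemma \ref{lem:growth} gives $|\Phi|\leqslant Le^{64\eps kR}\leqslant e^{2\eps\Lambda}$.

The harmonic measure of the arc at a real point $\xi\in(0,R)$ is $\frac4\pi\arctan(\xi/R)\leqslant2\xi/R$. Since $\ln|\Phi|$ is subharmonic,
\[\ln|\Phi(1/\eps)|\leqslant\frac{2}{\eps R}\cdot2\eps\Lambda=256k.\]
Also $1-\omega(1/\eps)=(1+b)-(1+b)^{3/4}\geqslant1/(2\eps)$, and $G$ is nondecreasing on $[0,\infty)$. Therefore $G(1/(2\eps))\leqslant C_0k^2(2/\eps)^{5/2}e^{320k}$. Using $k-\frac12\geqslant\frac k2$, we get
\[\sum_{j\geqslant k+2}W_j(p_0)\leqslant(2\eps)^{k+2}\,G\bigl(1/(2\eps)\bigr)\leqslant(C_2\sqrt\eps)^k\]
for an absolute constant $C_2$ that does not depend on $b$. This contradicts Lemma \ref{lem:tail} once $b>(C_1C_2)^2$.
\qed
\end{proof}

\section{Small factorizations}\label{sec:upper}
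We now prepare the upper bounds. We use the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Szego}: a real polynomial $q$ that is nonnegative on $[0,N]$ equals $q_1^2+x(N-x)q_2^2$ or $xq_1^2+(N-x)q_2^2$, where $q_1,q_2$ have degree at most $\frac12\deg q$. Both constructions rest on an approximation of $1/(1+x)$ from below.

\begin{lemma}\label{lem:cheb}
For real $N\geqslant1$ there is a polynomial $h_N$ of degree at most $4\sqrt N$ with $h_N(0)=1$ and $\frac34\leqslant(1+x)h_N(x)\leqslant1$ on $[0,N]$.
\end{lemma}
\begin{proof}
Let $T(x)=T_\ell(1-2x/N)$, where $T_\ell$ is the Chebyshev polynomial of degree $\ell=\lceil\sqrt{2N}\rceil$. Then $T(0)=1$, $|T|\leqslant1$ on $[0,N]$, and $T(-1)\geqslant1+2\ell^2/N\geqslant5$. So $g=(T-1)^2/(T(-1)-1)^2$ satisfies $g(-1)=1$, $g(0)=0$, and $0\leqslant g\leqslant\frac14$ on $[0,N]$. Take $h_N=(1-g)/(1+x)$.
\qed
\end{proof}

To match our lower bound we must remove the logarithm from the degree bound of \cite{KPW}. The recursion below is an exact algebraic version of the strategy in \cite{LPWY}, which finds $k$ ones and then samples two more positions.

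\begin{lemma}\label{lem:sos}
For $1\leqslant k\leqslant n$, the function $f_k(|z|)$ on $\{0,1\}^n$ is a sum of squares of polynomials of degree $O(\sqrt{kn})$.
\end{lemma}
\begin{proof}
Let $D_k$ be the least such degree and write $t=|z|$. We have $D_0\leqslant2$, because $f_0(t)=\sum_{i\neq j}(z_iz_j)^2$. For $k\geqslant1$ put $h(t)=h_{n/k}(t/k)$. On $[0,n]$ we have $f_k(t)/f_k(0)\leqslant(1+t/k)^2$. Hence
\[1-f_k(t)h(t)^2/f_k(0)=t\,q(t)\]
for a polynomial $q$ of degree $O(\sqrt{n/k})$ that is nonnegative on $[0,n]$. On the cube, $t=\sum z_i^2$ and $n-t=\sum(1-z_i)^2$. By Markov--Luk\'acs, $q(t)$ is then a sum of squares of degree $O(\sqrt{n/k})$. Multiplying the displayed identity by $f_k(t)$ gives
\[f_k(t)=\frac{(f_k(t)h(t))^2}{f_k(0)}+q(t)\sum_iz_i^2\,f_{k-1}(t-z_i).\]
Here $f_{k-1}(t-z_i)$ is obtained from $f_{k-1}(|z|)$ by setting $z_i=0$. Thus $D_k\leqslant D_{k-1}+O(\sqrt{n/k})$, and summing over $k$ proves the lemma.
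\qed
\end{proof}

Counting monomials would now give size $n^{O(\sqrt n)}$ for QAP2 and QAP5. The next lemma does better by working on short blocks. Blocks play the same role in the quantum protocols for disjointness in \cite{HW,AA}.

\begin{lemma}\label{lem:eq}
For $a\in\{0,\dots,n\}^n$ and $\sigma\in[n]^n$ let $t(a,\sigma)=|\{i:a_i=\sigma_i\}|$. The matrix $f_1(t(a,\sigma))$ has psd rank $2^{O(\sqrt n)}$.
\end{lemma}
\begin{proof}
By padding, assume that $n$ is a large power of two. All operations on matrices in this proof are entrywise. Let $z_i$ be the indicator matrix of $a_i=\sigma_i$, so that $t=\sum z_i$.

Call a nonnegative matrix \emph{cheap} if its psd rank is $2^{O(\sqrt n)}$. Let $\mathcal C$ be the class of matrices $\sum_iz_iC_i$ with all $C_i$ cheap. By Theorem \ref{thm:fact}(c), members of $\mathcal C$ are cheap, and $\mathcal C$ is closed under sums of polynomially many terms and under multiplication by a cheap matrix. We use these rules a bounded number of times.

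Put $g=f_1(t)/2$. The matrix $z_ig=z_i\sum_{j<l;\ j,l\neq i}z_jz_l$ is cheap, so $gC$ is cheap for every $C\in\mathcal C$. It suffices to find a cheap $U$ with
\begin{equation}\label{eq:U}
1-(1+t)U\in\mathcal C.
\end{equation}
Indeed, we then have
\[1-gU^2=\bigl(1-(1+t)U\bigr)\bigl(1+(1+t)U\bigr)+\tfrac12(t^2+7t)U^2\in\mathcal C.\]
Since $g$ has polynomial rank, $g=g^2U^2+g(1-gU^2)$ is cheap.

\smallskip\noindent\emph{One block.}
Let $\ell$ be a power of two with $\log_2^2n\leqslant\ell<2\log_2^2n$. For $B\subseteq[n]$ of size $\ell$ put $t_B=\sum_{i\in B}z_i$. The polynomial $y\mapsto h_\ell(\ell y)$ has degree $O(\sqrt\ell)$ and is bounded by $1$ on $[0,1]$. So its coefficients have absolute sum $\kappa=2^{O(\sqrt\ell)}=n^{O(1)}$. Each power of $t_B/\ell$ is a convex combination of products $\prod_{i\in J}z_i$ with $J\subseteq B$. Such a product equals $\E[\psi(a_J)\psi(\sigma_J)]$ for a uniformly random sign function $\psi$.

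It follows that $h_\ell(t_B)$ is the expectation of a random rank-one matrix with entries $\pm\kappa$ that depends only on $(a_B,\sigma_B)$. There are at most $(n+1)^{2\ell}$ such pairs. By Hoeffding's inequality and a union bound, some average of $n^{O(1)}$ samples is within $1/(2\ell)$ of $h_\ell(t_B)$ everywhere. Add $1/(2\ell)$ to this average and multiply by $3t_B$. The resulting matrix $\varphi_B$ has rank $n^{O(1)}$, depends only on $(a_B,\sigma_B)$, and satisfies
\[0\leqslant\varphi_B\leqslant6,\qquad\varphi_B=0\text{ if }t_B=0,\qquad\varphi_B\geqslant1\text{ if }t_B=1.\]

A nonnegative matrix that depends only on $(a_B,\sigma_B)$ has at most $n^\ell$ distinct columns, so it is cheap. If it vanishes where $t_B=0$, then it is $t_B$ times another such matrix and lies in $\mathcal C$. Hence $6-\varphi_B$ is cheap, and both $\varphi_B$ and $\varphi_B-t_B+t_B(t_B-1)$ lie in $\mathcal C$.

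\smallskip\noindent\emph{Combining the blocks.}
Identify $[n]$ with the field of order $n$ and fix an additive subgroup $B_0$ of order $\ell$. For each $\lambda\neq0$, the cosets of $\lambda B_0$ partition $[n]$. Two distinct points share a block in a fraction $\eta=(\ell-1)/(n-1)$ of these partitions. Let $X_1$ be the average over the partitions of $\sum_B\varphi_B$, and put
\[X_2=\sqrt\eta\,t,\qquad N_1=6n/\ell,\qquad N_2=\sqrt\eta\,n.\]
The previous step gives $X_1-t+\eta\,t(t-1)\in\mathcal C$, and hence $X_1+X_2^2-t\in\mathcal C$.

For $j=1,2$, the matrix $X_j$ lies in $\mathcal C$ and has rank $n^{O(1)}$, the matrix $N_j-X_j$ is cheap, and $1\leqslant N_j=O(n/\log^2n)$. A polynomial in $X_j$ of degree $O(\sqrt{N_j})$ therefore has rank $2^{O(\sqrt n)}$. By Markov--Luk\'acs, $q(X_j)$ is cheap whenever $q$ has degree $O(\sqrt{N_j})$ and is nonnegative on $[0,N_j]$. Apply this to $h_{N_j}(x)$ and to $(1-(1+x)h_{N_j}(x))/x$. We find that $U_j=h_{N_j}(X_j)$ is cheap and that $1-(1+X_j)U_j\in\mathcal C$.

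Finally, let $U=U_1U_2^2$ and $Z=(1+X_1)(1+X_2)^2$. Telescoping the three factors of $ZU$ gives $1-ZU\in\mathcal C$. Also
\[Z-1-t=(X_1+X_2^2-t)+2X_2+X_1(2X_2+X_2^2)\in\mathcal C.\]
So $1-(1+t)U=(1-ZU)+(Z-1-t)U\in\mathcal C$, which is \eqref{eq:U}.
\qed
\end{proof}

\section{Extension Complexity}\label{sec:xc}
We now treat the families of Section \ref{sec:families} in turn. By Theorem \ref{thm:fact}(a) it is enough to bound the psd rank of their slack matrices. Throughout, $b$ and $c$ are the constants of Theorem \ref{thm:hard}, and $m=\lfloor n/(4b+8)\rfloor$.

Recall that the slack of an inequality of $\mathrm{QAP3}(\beta)$ is $\frac12f_{\beta-1}(|\sigma(P)\cap Q|)$.

\begin{theorem}\label{thm:box}
For large $n$ and every integer $2\leqslant\beta\leqslant n/2$,
\[\sxc(\mathrm{QAP3}(\beta))=(n/\beta)^{\Theta(\sqrt{\beta n})}.\]
\end{theorem}
\begin{proof}
We begin with the lower bound. Let $k=\min\{\beta-1,\lfloor cm\rfloor\}$, and let $\Sigma$ be the set of all injections $[m]\to[2m]$. The image of a set of size $j$ is uniform among $\binom{2m}j$ sets. Let $j_0=\lfloor d\rfloor+1$. For $j_0\leqslant j\leqslant m$,
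\[\binom{2m}j\geqslant\binom{2m}{j_0}\geqslant(2m/j_0)^{j_0}\geqslant(2m/d)^d.\]
So $\Sigma$ is $\Lambda$-spread with $\Lambda=d\ln(2m/d)$, and Theorem \ref{thm:hard} gives
\[\ln\rkp(H^k_\Sigma)=\Omega\bigl(\sqrt{km}\,\ln(m/k)\bigr)=\Omega\bigl(\sqrt{\beta n}\,\ln(n/\beta)\bigr).\]
The last step uses $m=\Theta(n)$, $k=\Theta(\beta)$ and $m/k\geqslant4$.

It remains to find $\frac12H^k_\Sigma$ in the slack matrix. Label $2bm$ facilities by the triples $(j,l,a)\in[m]\times[b]\times\{0,1\}$. Label $4m$ locations by the pairs $(j',a)\in[2m]\times\{0,1\}$. Reserve a set $P_0$ of $\beta-1-k$ further facilities, a set $Q_0$ of equally many further locations, and $2bm$ further dummy locations. There is room for these because $(2b+4)m\leqslant n/2$ and $\beta\leqslant n/2$.

To the row $(u,x)$ we assign the sets
\[P=P_0\cup\{(j,l,x_{j,l}):j\in[m],\,l\in[b]\},\qquad Q=Q_0\cup\{(j',u_{j'}):j'\in[2m]\}.\]
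Both have size between $\beta+1$ and $3n/4$, and $|P|+|Q|\leqslant n/4+2\beta\leqslant n-3+\beta$. So they define an inequality of $\mathrm{QAP3}(\beta)$.

To the column $(\pi,i,w)$ we assign any permutation $\sigma$ that maps $P_0$ onto $Q_0$, satisfies
\[\sigma(j,i_j,a)=(\pi(j),\,a\oplus w_j\oplus1)\qquad(j\in[m],\ a\in\{0,1\}),\]
and sends the other labelled facilities to dummy locations. The facility $(j,i_j,x_{j,i_j})$ lands in $Q$ exactly when $x_{j,i_j}\oplus u_{\pi(j)}\oplus w_j=1$. Hence $|\sigma(P)\cap Q|=t+\beta-1-k$, with $t$ as in \eqref{eq:t}, and the slack is $\frac12f_k(t)$.

For the upper bound, let $p,q\in\{0,1\}^n$ be the indicator vectors of $P,Q$. Substitute $z_i=p_iq_{\sigma(i)}$ in Lemma \ref{lem:sos} with $k=\beta-1$. For each $\sigma$, the slack becomes a sum of squares of multilinear polynomials in $(p,q)$ of degree at most $D$, where $D=O(\sqrt{\beta n})$ and $D\leqslant2n$. It therefore equals $\tr(vv^TB_\sigma)$, where $v$ lists the monomials of $(p,q)$ of degree at most $D$, and $B_\sigma$ is psd. The length of $v$ is at most $(2en/D)^D=(n/\beta)^{O(\sqrt{\beta n})}$.
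\qed
\end{proof}

Next we let $\beta$ vary, or allow a second box. The second box can simulate a large $\beta$.

\begin{theorem}\label{thm:twobox}
We have $\sxc(\mathrm{QAP3})=2^{\Theta(n)}$ and $\sxc(\mathrm{QAP4})=2^{\Theta(n)}$. For QAP4 this holds already for the subfamily with $\beta=2$.
\end{theorem}
\begin{proof}
Both families have $2^{O(n)}$ members, which gives the upper bounds. The lower bound for QAP3 is Theorem \ref{thm:box} with $\beta=\lfloor n/2\rfloor$.

For QAP4, repeat the construction in that proof with $k=\lfloor cm\rfloor$ and $|P_0|=|Q_0|=k-1$. Take $P_1=P\setminus P_0$, $P_2=P_0$ and $\beta=2$. For large $n$, the sets $P_1,P_2,Q$ have sizes between $6$ and $n/4$. The slack is $\frac12f_1(t-(k-1))=\frac12f_k(t)$. So the slack matrix contains $\frac12H^k_\Sigma$, whose psd rank is $2^{\Omega(n)}$.
\qed
\end{proof}

Finally, we turn to the families indexed by partial matchings.

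\begin{theorem}\label{thm:matching}
We have $\sxc(\mathrm{QAP2})=2^{\Theta(\sqrt n)}$ and $\sxc(\mathrm{QAP5})=2^{\Theta(\sqrt n)}$.
\end{theorem}
\begin{proof}
Encode a partial matching $M$ by putting $a_i=j$ if $(i,j)\in M$, and $a_i=0$ if $i$ is unmatched. Lemma \ref{lem:eq} then gives the upper bound for QAP5. Twice the slack matrix of QAP2 is $yf_1(t)+(1-y)f_0(t)$, where $t=|M\cap\sigma|$ and $y$ indicates $e\in\sigma$. The matrices $y$, $1-y$ and $f_0(t)=\sum_{i\neq j}z_iz_j$ have polynomial psd rank, so the same upper bound holds.

For the lower bound take $k=1$, and let $\Sigma$ consist of the maps with $\pi(j)\in\{2j-1,2j\}$ for all $j$. Then $\Pr[\pi(J)=J']\leqslant2^{-|J|}$, so $\Sigma$ is $(d/2)$-spread. By Theorem \ref{thm:hard}, $\rkp(H^1_\Sigma)=2^{\Omega(\sqrt n)}$.

Label $4bm$ elements of $[n-1]$ by the tuples $(j,l,j',a)$ with $j\in[m]$, $l\in[b]$, $j'\in\{2j-1,2j\}$ and $a\in\{0,1\}$. To the row $(u,x)$ assign the matching $M$ that pairs each element $(j,l,j',x_{j,l}\oplus u_{j'})$ with itself. For QAP2, take $e=(n,n)$. To the column $(\pi,i,w)$ assign a permutation $\sigma$ whose fixed points are exactly $n$ and the $m$ elements $(j,i_j,\pi(j),w_j\oplus1)$. Then $|M\cap\sigma|$ is the number in \eqref{eq:t}. So both slack matrices contain $\frac12H^1_\Sigma$.
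\qed
\end{proof}

We remark that $N^1_n$ is the submatrix of the matrix in Lemma \ref{lem:eq} with $a\in\{0,1\}^n$ and $\sigma\in\{1,2\}^n$. Its psd rank is therefore $2^{O(\sqrt n)}$. By Theorem \ref{thm:box}, $\sxc(\mathrm{QAP3}(2))$ is not bounded by any polynomial in $\rkp(N^1_n)$ or in $\sxc(\mathrm{QAP5})$. This is so although $\mathrm{QAP3}(2)$ has at most $4^n$ members and QAP5 has at least $n!$.

\begin{thebibliography}{99}
\bibitem{AA} Aaronson, S., Ambainis, A.: Quantum search of spatial regions. Theory Comput. 1, 47--79 (2005)
\bibitem{AM} Aurora, P., Mehta, S.K.: The QAP-polytope and the graph isomorphism problem. J. Comb. Optim. 36 (2018)
\bibitem{AT} Aurora, P., Tiwary, H.R.: On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401 (2020)
\bibitem{BDP} Bri\"et, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. 153 (2015)
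\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
\bibitem{FGPRT} Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R.: Positive semidefinite rank. Math. Program. 153 (2015)
\bibitem{GKKRW} Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. 38 (2008)
\bibitem{GPT} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)
\bibitem{Grig} Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity 10 (2001)
\bibitem{HW} H{\o}yer, P., de Wolf, R.: Improved quantum communication complexity bounds for disjointness and equality. In: STACS (2002)
\bibitem{JK} J\"unger, M., Kaibel, V.: Box-inequalities for quadratic assignment polytopes. Math. Program. 91, 175--197 (2001)
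\bibitem{Kaibel} Kaibel, V.: Polyhedral combinatorics of the quadratic assignment problem. Ph.D. thesis, Universit\"at zu K\"oln (1997)
\bibitem{KLW} Kaniewski, J., Lee, T., de Wolf, R.: Query complexity in expectation. In: ICALP (2015). arXiv:1411.7280
\bibitem{KL} Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
\bibitem{KPW} Kurpisz, A., Potechin, A., Wirth, E.S.: SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. In: ICALP (2021)
\bibitem{LRS} Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)
\bibitem{LPWY} Lee, T., Prakash, A., de Wolf, R., Yuen, H.: On the sum-of-squares degree of symmetric quadratic functions. In: CCC (2016). arXiv:1601.02311
\bibitem{OAI} OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
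\bibitem{Sherstov} Sherstov, A.A.: The pattern matrix method. SIAM J. Comput. 40 (2011)
\bibitem{Szego} Szeg\H{o}, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society (1975)
\end{thebibliography}
\end{document}
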